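# Online Joint Assortment-Inventory Optimization under MNL Choices with Unobserved Stockout Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer repeatedly stocks $N$ products for customers who follow an unknown multinomial logit (MNL) model and substitute when products run out. The existing regret guarantee requires an ordered record of every customer's choice, including no-purchases. We show that the inventory count at the end of each cycle suffices. Suppose the number of customers per cycle has a known distribution with mean $M\ge1$ and variance $\sigma^2$. Under a mild condition on this distribution and arbitrary inventory constraints, we obtain regret $\tilde O(\sqrt{(M+\sigma^2)NT})$ over $T$ cycles, plus a term polynomial in the problem size and polylogarithmic in $T$. A lower bound matches the leading term up to logarithmic factors. For constant or Poisson traffic, this is the rate attainable under full observation. When the arrival distribution is also unknown, with no parametric form, we obtain regret $\sqrt{T\log T}$ times a polynomial in the problem size. The proofs rest on a structural theorem: despite stockouts, expected sales are the gradient of a convex function of the log-attractions.

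**Key words:** assortment planning, inventory management, stockout substitution, censored sales, multinomial logit, regret

## 1. Introduction

A store or vending operator who restocks periodically knows what was put on the shelf and what was left. She often does not know how many customers came, when each product ran out, or which sales were second choices. Her stocking decisions nevertheless depend on this substitution behavior, and she has to learn it from the counts.

Liang, Mao and Wang (2023), henceforth LMW, introduced the online joint assortment-inventory problem under MNL choices. They proved a regret bound of $O(\sqrt{MNT\log(NT)})$ for $N$ products, $T$ cycles and $M$ expected customers per cycle. Their estimator counts the no-purchases between consecutive purchases of a product, so it requires the entire choice sequence. Given that sequence, every observation is a choice from a known assortment. Given only the final counts, the assortments themselves are hidden. One can still treat each inventory vector as a separate bandit arm, but the resulting bound is exponential in $N$.

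We ask how much is lost when only end-of-cycle counts are observed. Our contributions are as follows.

First, we prove that expected sales under stockout substitution are the gradient of a convex potential, whose Hessian is an explicit graph Laplacian (Theorem 1).

Second, in the baseline model of LMW, where the arrival distribution is known, we attain regret $\tilde O(\sqrt{(M+\sigma^2)NT})$ from counts alone, up to a lower-order term (Theorem 2). Here $\sigma^2$ is the variance of the number of customers. This rate is minimax optimal up to logarithms (Theorem 3). The term $\sigma^2$ is due entirely to hidden traffic, and it disappears if the number of visitors is recorded. Hidden stockout times cost at most logarithmic factors in the leading term.

Third, the same analysis addresses two questions left open by LMW. With $d$ product features, $d$ replaces $N$ in the leading term. With inventory carryover, the leading term is unchanged.

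Fourth, we obtain $\sqrt{T\log T}$ regret with a polynomial coefficient when the arrival distribution is unknown and nonparametric and arrivals are never observed (Theorem 4).

These are guarantees on regret. Our policies search over the feasible set, as does the exact oracle of LMW, and we do not claim that they run in polynomial time. The exponents of the polynomial factors are absolute constants that we have not optimized.

Section 2 reviews the literature and Section 3 states the model. Sections 4 and 5 give the algorithm and its analysis, Section 6 gives the extensions, and Section 7 concludes. Proofs not given in the text are in the Electronic Companion.

## 2. Literature Review

**Joint assortment and inventory planning.** Mahajan and van Ryzin (2001) developed the sample-path analysis of stockout substitution. Aouad et al. (2018) and Aouad and Segev (2023) give approximation algorithms and demand stability results for a known MNL model. We use the classical embedding of sequential choices in independent Poisson clocks. According to Sun and Udwani (2026), Zhou et al. (2026) applied it to this model to write expected sales as a one-dimensional integral. We claim neither the embedding nor that integral. For a single customer, the existence of a convex potential is the Williams–Daly–Zachary theorem (McFadden 1981).

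**Estimation with unobserved stockouts.** Anupindi et al. (1998), Conlon and Mortimer (2013), and Shao and Kleywegt (2020) develop likelihood methods for periodic sales data. Most recently, Wang et al. (2026) study exact likelihood maximization for the MNL model with known or Poisson arrivals. This literature concerns estimation from a given data set, whereas we choose inventories so as to control regret.

**Online learning.** With one customer per cycle, our problem is the MNL-bandit (Agrawal et al. 2019, Chen and Wang 2018). Chen and Chao (2020) learn from censored sales by varying inventory levels, in a model of primary demands and substitution probabilities. Gao and Zhang (2022) give an upper-confidence framework for multiproduct systems. The closest work is LMW. To our knowledge, no $\sqrt T$ bound with polynomial dependence on $N$ was known for their problem under end-of-cycle feedback.

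We borrow several general tools. These are optimal design (Kiefer and Wolfowitz 1960), phased elimination under misspecification (Lattimore et al. 2020), and control of Taylor remainders by the Hessian (Bach 2010, Abeille et al. 2021).

## 3. Problem Formulation

In cycle $t\in[T]$, the retailer chooses an inventory vector $u_t$ from a feasible set $\mathcal U\subseteq\mathbb Z_+^N$. Then $M_t$ customers arrive in sequence. The $M_t$ are i.i.d. and independent of the choices, with $f_m=\mathbb P(M_t=m)$, mean $M$ and variance $\sigma^2$.

Each customer faces the set $\mathcal S$ consisting of the outside option $0$ and the products still in stock. She chooses $j$ with probability
$$p_j(\mathcal S;\theta)=\frac{v_j\mathbf 1\{j\in\mathcal S\}}{\sum_{i\in\mathcal S}v_i},\qquad v_0=1,\quad v_i=e^{\theta_i}.$$
The true parameter $\theta^*$ is unknown and lies in a known box $\Theta=[\log v_{\min},\log v_{\max}]^N$. Without loss of generality, $v_{\min}\le1\le v_{\max}$. To allow product features, we assume that $\theta^*$ lies in the column space of a known $N\times d$ matrix $\Phi$ with orthonormal columns. The model of LMW has $d=N$ and $\Phi=I$.

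**The retailer observes only the sales vector $X_t\in\mathbb Z_+^N$, or equivalently the leftovers $u_t-X_t$.** Leftovers are salvaged at cost. Until Section 6.2, the distribution $f$ is known, as in LMW.

**Assumption 1.** For a known integer $\bar M\ge1$, we have $M_t\le\bar M$ and $f_0\le\bar Mf_1$.

The second condition holds automatically if every cycle has a customer. Units beyond $\bar M$ never sell, so we take $\mathcal U$ to be an arbitrary nonempty subset of $\{0,\dots,\bar M\}^N$. This covers the cardinality and capacity constraints of LMW.

Unbounded distributions are handled by truncation. Choose $\bar M\ge\max\{2,M\}$ with $f_0\le\bar Mf_1$ and $\mathbb E[M_1\mathbf 1\{M_1>\bar M\}]\le T^{-2}$, and run the policy designed for $\min\{M_t,\bar M\}$. The two systems coincide except with probability at most $1/(\bar MT)$, and their expected one-cycle profits differ by at most $T^{-2}$. Truncation increases neither the mean nor the variance, so our bounds change by $O(1)$. For Poisson and negative binomial arrivals with $M\ge1$, one can take $\bar M$ polynomial in $M$, $\sigma$ and $\log T$.

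For a single cycle with inventory $u$, parameter $\theta$ and sales $X$, define
$$D(u;\theta)=\mathbb E[X],\qquad \ell_j(u;\theta)=u_j-D_j(u;\theta),\qquad A_j(u;\theta)=\mathbb P(X_j<u_j).$$
These are the expected sales, the expected leftover and the probability of a leftover. Note that $\ell_j\le\bar MA_j$. A superscript $m$ denotes the same quantity with exactly $m$ customers.

Given known unit profits $r\in[0,1]^N$, let $R(u)=r^\top D(u;\theta^*)$ and let $u^*$ maximize $R$ over $\mathcal U$. For a known horizon $T\ge2$, the regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(R(u^*)-R(u_t)\big).$$

Throughout, we set
$$\nu=\max\{1,M+\sigma^2\},\qquad \Gamma=2N\bar M\,v_{\max}/v_{\min},\qquad \Lambda=\log(\Gamma T).$$
We write $a\lesssim b$ if $a\le\Gamma^cb$ for an absolute constant $c$. An event holds *with high probability* (w.h.p.) if its failure probability, given the past, is $\lesssim1/T$. We will use that every available option is chosen with probability at least $1/\Gamma$, and that $\|\theta\|_2\le\Gamma$ and $\|\theta-\theta'\|_\infty\le\Gamma$ on $\Theta$. Vectors $z\in\mathbb R^N$ are extended by $z_0=0$. The unit vectors are $e_1,\dots,e_N$, and $e_0=0$.

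## 4. The Online Optimization Algorithm

### 4.1. Main Challenges

The first challenge is that the attractions cannot always be estimated from polynomially many cycles. Stock one unit of one product for exactly $M$ customers. A leftover occurs with probability $(1+v)^{-M}$, so distinguishing $v=1/2$ from $v=1$ takes on the order of $(3/2)^M$ cycles. The analysis of LMW relies on confidence intervals that shrink whenever a product sells, and no such intervals exist here. We instead estimate each parameter only as accurately as it affects sales.

The second challenge is that the information about one product depends on the unknown attractions of the others. We therefore cannot tell in advance which inventory vectors are informative.

The third challenge is the size of $\mathcal U$. A union bound over decisions costs a factor $\sqrt{\log|\mathcal U|}$, which can exceed $\sqrt N$.

### 4.2. A Convex Potential for Expected Sales

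Let $Y_0,\dots,Y_N$ be independent Poisson processes ("clocks") with rates $v_0,\dots,v_N$, independent of $M_1$. Set $u_0=\infty$, and call a ring of clock $i$ *valid* if it is among that clock's first $u_i$ rings. At clock time $\tau$, define
$$\mathcal S(\tau)=\{i\ge0:Y_i(\tau)<u_i\},\qquad Z(\tau)=\sum_{i=0}^N\min\{Y_i(\tau),u_i\}.$$
By memorylessness, the labels of the successive valid rings have the same law as the successive customer choices. Thus $X$ counts the product labels among the first $M_1$ valid rings.

The construction has an **exchange property**. Lowering $u_k$ by one invalidates one ring. If that ring is not among the first $M_1$ valid rings, sales do not change. Otherwise it is replaced by the $(M_1+1)$-th valid ring.

For distinct $i,j\in\{0,\dots,N\}$, define
$$w_{ij}=w_{ji}=v_iv_j\int_0^\infty\tau\,\mathbb E\big[\mathbf 1\{i,j\in\mathcal S(\tau)\}\,f_{Z(\tau)+1}\big]\,d\tau.\tag{1}$$

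**Theorem 1.** *For every $u$, the Jacobian $H(u;\theta)$ of the map $\theta\mapsto D(u;\theta)$ satisfies*
$$h^\top Hz=\sum_{0\le i<j\le N}w_{ij}(h_i-h_j)(z_i-z_j)\qquad\text{for all }h,z\in\mathbb R^N.\tag{2}$$
*Consequently, $D(u;\cdot)=\nabla\Psi_u$ for a smooth convex function $\Psi_u$.*

**Example.** Take two customers and $u=(1,1)$. LMW use this instance to show that profit is not monotone in the attractions. Here $D_i=v_i/(1+v_i)+v_i/(1+v_1+v_2)^2$, and the potential is
$$\Psi_u=\log(1+v_1)+\log(1+v_2)-(1+v_1+v_2)^{-1}.$$

The next lemma shows that the sensitivity of sales to $\theta_j$ is governed by the leftover probability $A_j$. We write $\partial_h$ for the derivative in $\theta$ along $h$.

**Lemma 1.** *The following hold for all $u$, $\theta\in\Theta$, $j\in[N]$, $m\le\bar M$, $z\in\mathbb R^N$ and $\|h\|_\infty\le1$.*

*(a) $A_j^m$ is nondecreasing in $\theta_k$ and in $u_k$ for $k\ne j$.*

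*(b) $|\partial_hA_j^m|\le2\bar MA_j^m$ and $|\partial_hw_{ij}|\le4\bar Mw_{ij}$.*

*(c) $\sum_jA_jz_j^2\lesssim z^\top Hz\lesssim\sum_jA_jz_j^2$. Moreover, $A_j\lesssim\mathbb P(M_1\ge1,\,X_j<u_j)$.*

*(d) If $\theta\le\theta'\in\Theta$, the laws of $X$ under $\theta$ and $\theta'$ are within total variation distance $v_{\max}\bar M\sum_j(\theta_j'-\theta_j)A_j(u;\theta)$.*

*(e) $\mathrm{Var}(h^\top X)\le\nu$.*

The following inequality will replace a union bound over decisions by one over pairs of options. It shows that little cancellation occurs, in total, within the sums $(Hz)_i=\sum_{j\ne i}w_{ij}(z_i-z_j)$.

**Lemma 2.** *For all $u$, $\theta\in\Theta$ and $z\in\mathbb R^N$,*
$$\sum_{0\le i<j\le N}w_{ij}|z_i-z_j|\le128\,v_{\max}\Lambda\,\|Hz\|_1+\Gamma^3\|z\|_\infty/T.$$

### 4.3. Estimation of MNL Model Parameters

**Definition 1.** An *$n$-test at $u$* is an experiment lasting $\lesssim n$ cycles. It returns a vector $\bar\theta\in\Theta$ such that, w.h.p.,
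$$\bar\theta\ge\theta^*\qquad\text{and}\qquad(\bar\theta_j-\theta_j^*)^2A_j(u;\theta^*)\lesssim\Lambda/n\quad\text{for all }j.$$

**Lemma 3.** *When $f$ is known, stocking $u$ for $n$ cycles yields an $n$-test at $u$.*

A test is informative about product $j$ when $j$ is often left over. The following procedure searches a set $\mathcal A\subseteq\mathcal U$ for such decisions. It takes the other products to be as attractive as the data allow, so that they draw customers away from $j$.

> **Algorithm 1: Calibrate$(\mathcal A,n)$.**
>
> Let $\mathcal G$ be a smallest grid on $[\log v_{\min},\log v_{\max}]$ that contains both endpoints and has spacing at most $1/\bar M$. Set $\hat\theta_j=\log v_{\max}$ for all $j$. Perform $N+1$ rounds of the following steps, and then return $\hat\theta$.
>
> 1. For each $j\in[N]$, $m\in\{0,\dots,\bar M\}$ and $g\in\mathcal G$, let $\vartheta$ be $\hat\theta$ with coordinate $j$ replaced by $g$. Run an $n$-test at a maximizer of $A_j^m(\cdot\,;\vartheta)$ over $\mathcal A$.
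> 2. Replace $\hat\theta$ by the coordinatewise minimum of $\hat\theta$ and all vectors returned in Step 1.

Algorithm 1 runs at most $\Gamma^3$ tests, and it uses $f$ only through them. Its output may be far from $\theta^*$. Even so, linearizing at the output is accurate to second order on all of $\mathcal A$.

**Lemma 4.** *W.h.p., the output of Algorithm 1 has the following properties for every $u\in\mathcal A$. The remainder*
$$\rho_u=D(u;\theta^*)-D(u;\hat\theta)-H(u;\hat\theta)(\theta^*-\hat\theta)$$
*satisfies $\|\rho_u\|_1\lesssim\Lambda/n$. The laws of $X$ under $\hat\theta$ and $\theta^*$ are within total variation distance $\lesssim\sqrt{\Lambda/n}$.*

### 4.4. Proposed Exploration-Exploitation Algorithm

The policy alternates calibration with weighted least squares in the linearized model. Both steps use only decisions that have not been eliminated. Let $c_0$ be a sufficiently large absolute constant, and set
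$$n_1=\lceil\Gamma^{c_0}\Lambda^2\rceil,\qquad\Delta_n=1200\,v_{\max}\Lambda^{3/2}\sqrt{\nu d/n}.$$

> **Algorithm 2.** Start with $\mathcal A=\mathcal U$. Run the following phase for $n=n_1,2n_1,4n_1,\dots$ until $T$ cycles have elapsed.
>
> 1. Obtain $\hat\theta$ from Calibrate$(\mathcal A,\lceil n/\Gamma^3\rceil)$, using the tests of Lemma 3.
> 2. For $u\in\mathcal A$, set
> $$H_u=H(u;\hat\theta),\qquad Q_u=\mathrm{Cov}_{u,\hat\theta}(X)+I/N,\qquad G_u=\Phi^\top H_uQ_u^{-1}H_u\Phi.$$
> Find a distribution $\lambda$ on $\mathcal A$, with at most $N^2+1$ support points, that maximizes $\log\det(\Gamma^{-2}I+n\sum_u\lambda_uG_u)$. Stock each $u$ for $\lceil n\lambda_u\rceil$ consecutive cycles.
> 3. With $t$ ranging over the cycles of Step 2, compute
> $$L=\Gamma^{-2}I+\sum_tG_{u_t},\qquad V=\Phi L^{-1}\Phi^\top,$$
> $$\tilde\theta=V\sum_tH_{u_t}Q_{u_t}^{-1}\big(X_t-D(u_t;\hat\theta)+H_{u_t}\hat\theta\big).$$
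> 4. Let $\hat R(u)=r^\top[D(u;\hat\theta)+H_u(\tilde\theta-\hat\theta)]$. Remove from $\mathcal A$ every $u$ with $\hat R(u)<\max_{\mathcal A}\hat R-2\Delta_n$.

The support bound in Step 2 is attainable by Carathéodory's theorem. A complete phase lasts between $n$ and $4n$ cycles.

## 5. Regret Analysis

### 5.1. Regret Upper Bound

**Theorem 2.** *Suppose that Assumption 1 holds and $f$ is known. There are absolute constants $C$ and $c$ such that, for every feasible set and all $r$ and $\theta^*$, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le C\,v_{\max}\Lambda^{3/2}\sqrt{\nu dT}+\Gamma^c\Lambda^2.$$

The leading term depends only logarithmically on $v_{\min}$ and $\bar M$, and it does not depend on the assortment size. The main step is a uniform error bound.

**Lemma 5.** *In a phase with $n\le T$, w.h.p., $|\hat R(u)-R(u)|\le\Delta_n$ for all $u\in\mathcal A$.*

*Proof of Theorem 2.* There are at most $1+\log_2T$ phases, and the regret in one cycle is at most $\bar M$. Failures of Lemma 5 therefore contribute $\lesssim\Lambda$ to the regret.

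Suppose there is no failure. Then $u^*$ is never removed, and every survivor of the phase with parameter $n$ is within $4\Delta_n$ of optimal. The next phase lasts at most $8n$ cycles, so it costs at most $32n\Delta_n$. Summing over the doubling values $n\le T$ gives the leading term. The first phase costs at most $4n_1\bar M\lesssim\Lambda^2$. $\square$

**Remark (traffic counts).** Suppose that $M_t$ is also recorded. In Steps 2 and 3, including the definition of $Q_u$, replace $X_t$ by
$$X_t-D^{M_t}(u_t;\hat\theta)+D(u_t;\hat\theta).$$
This vector has the same mean as $X_t$ and norm at most $3\bar M$. The coupling behind Lemma 1(d) keeps $M_t$ fixed, and the term $\sigma^2$ drops out of the proof of Lemma 1(e) at $\hat\theta$. Theorem 2 then holds with $\max\{1,M\}$ in place of $\nu$.

### 5.2. Regret Lower Bound

LMW prove a lower bound of order $\sqrt{MNT}$ under full observation, for constant traffic and assortment size at most $N/4$. It also applies under our weaker feedback. The next result shows that the term $\sigma^2$ is necessary as well.

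**Theorem 3.** *Let $N\ge2$ and $M\ge1$. Suppose that the arrival distribution has $\sigma^2\le M$ or is negative binomial. There is a feasible set, defined by cardinality and capacity constraints, on which every policy has*
$$\mathrm{Reg}(T)\ge\tfrac1{160}\min\big\{MT,\ \sqrt{(M+\sigma^2)NT}\big\}$$
*for $r=(1,\dots,1)$ and some $v\in[1/3,1]^N$.*

Negative binomial distributions realize every variance $\sigma^2>M$. The leading term of Theorem 2 with $d=N$ is therefore optimal in $M$, $\sigma$, $N$ and $T$, up to logarithms.

## 6. Extensions

### 6.1. Inventory Carryover

Suppose that leftovers cannot be discarded, and keep the benchmark $TR(u^*)$. For this setting, LMW obtain regret $\tilde O(KMN\sqrt T)$ under full observation, where $K$ is the maximum assortment size. They leave its improvement open. We adopt their device of clearing the shelf.

**Corollary 1.** *The bound of Theorem 2 holds with inventory carryover, after increasing $c$.*

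*Proof.* Algorithm 2 changes its decision $\lesssim\Lambda$ times. Before each change, order nothing until the shelf is empty, and ignore the data from these cycles. Assumption 1 gives $\mathbb P(M_t\ge1)\ge1/(\bar M+1)$. Each clearing cycle therefore sells a unit with probability at least $\Gamma^{-2}$. At most $N\bar M$ units must be cleared each time, so the added expected regret is $\lesssim\Lambda$. $\square$

### 6.2. Unknown Customer Arrival Distribution

Now let $f$ be unknown. LMW treat parametric families with observed arrivals. Here arrivals are unobserved, so low sales may reflect either low traffic or unattractive products.

The exchange property separates these explanations. Removing one unit of a sold-out product has the same effect on the other products as sending one more customer to the shelf at the end of the cycle. That shelf is observed. Comparing neighboring inventory vectors therefore gives moment equations for $\theta^*$ that do not involve $f$.

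Call $\mathcal U$ *downward closed* if lowering a coordinate preserves feasibility, as it does in LMW. Let $\mathcal U_2$ be the set of feasible vectors that stock at least two products.

**Lemma 6.** *If $\mathcal U$ is downward closed, there is an $n$-test at every $u\in\mathcal U_2$ that does not use $f$.*

**Theorem 4.** *Suppose that $\mathcal U$ is downward closed. There are an absolute constant $c$ and a policy, which observes only end-of-cycle sales and does not know $f$, such that*
$$\mathrm{Reg}(T)\le\Gamma^c\sqrt{T\Lambda}$$
*for every $\theta^*$ and every arrival distribution satisfying Assumption 1.*

## 7. Concluding Remarks

With a known arrival distribution, end-of-cycle counts give the minimax regret rate $\sqrt{(M+\sigma^2)NT}$, up to logarithms and a lower-order term. With an unknown distribution, they still give square-root regret with a polynomial coefficient.

Three questions remain open. We have not determined the optimal coefficient in Theorem 4. The additive term in Theorem 2 is likely far from optimal, which matters for short horizons. It would also be useful to obtain the same regret using only calls to a static profit-maximization oracle.

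## References

Abeille M, Faury L, Calauzènes C (2021) Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.

Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019) MNL-bandit: A dynamic learning approach to assortment selection. *Oper. Res.* 67(5).

Anupindi R, Dada M, Gupta S (1998) Estimation of consumer demand with stock-out based substitution: An application to vending machine products. *Marketing Sci.* 17(4).

Aouad A, Levi R, Segev D (2018) Greedy-like algorithms for dynamic assortment planning under multinomial logit preferences. *Oper. Res.* 66(5).

Aouad A, Segev D (2023) The stability of MNL-based demand under dynamic customer substitution and its algorithmic implications. *Oper. Res.* 71(4).

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1).

Bach F (2010) Self-concordant analysis for logistic regression. *Electron. J. Statist.* 4.

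Chen B, Chao X (2020) Dynamic inventory control with stockout substitution and demand learning. *Management Sci.* 66(11).

Chen X, Wang Y (2018) A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Oper. Res. Lett.* 46(5).

Conlon CT, Mortimer JH (2013) Demand estimation under incomplete product availability. *Amer. Econom. J.: Microeconomics* 5(4).

Gao X, Zhang H (2022) An efficient learning framework for multiproduct inventory systems with customer choices. *Production Oper. Management* 31(6).

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canad. J. Math.* 12.

Lattimore T, Szepesvári C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Liang Y, Mao X, Wang S (2023) Online joint assortment-inventory optimization under MNL choices. arXiv:2304.02022.

Mahajan S, van Ryzin G (2001) Stocking retail assortments under dynamic consumer substitution. *Oper. Res.* 49(3).

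McFadden D (1981) Econometric models of probabilistic choice. *Structural Analysis of Discrete Data with Econometric Applications* (MIT Press).

Shao H, Kleywegt A (2020) Joint estimation of discrete choice model and arrival rate with unobserved stock-out events. arXiv:2003.02313.

Sun S, Udwani R (2026) Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421. (Zhou et al. 2026 is cited as described in Section 1 of this paper.)

Wang C, Jiang H, Chen N (2026) Demand estimation with unobserved stockout substitution: Exact likelihood maximization. arXiv:2610.34547.

# Electronic Companion

## EC.1. Proof of Theorem 1

Let $D_0$ be the expected number of no-purchases, and let $\bar F(s)=\mathbb P(M_1>s)$. A ring of clock $j$ counts as a choice exactly when it is valid and fewer than $M_1$ valid rings precede it. Hence, for $j=0,\dots,N$,
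$$D_j=v_j\int_0^\infty\mathbb E\big[\mathbf 1\{j\in\mathcal S(\tau)\}\bar F(Z(\tau))\big]\,d\tau.$$

For bounded $g$ and $i\in[N]$, the Poisson distribution satisfies
$$\frac{\partial}{\partial\theta_i}\mathbb E\,g(Y_i(\tau))=v_i\tau\,\mathbb E\big[g(Y_i(\tau)+1)-g(Y_i(\tau))\big].$$
Let $i\ne j$. Adding one to $Y_i(\tau)$ does not affect whether $j\in\mathcal S(\tau)$, and it changes $\bar F(Z(\tau))$ by $-\mathbf 1\{i\in\mathcal S(\tau)\}f_{Z(\tau)+1}$. Thus $\partial D_j/\partial\theta_i=-w_{ij}$. Differentiation under the integral is justified by the integrable bound $v_iv_j\tau\,\mathbb P(Y_0(\tau)<\bar M)$.

Since $\sum_{j\ge0}D_j=M$ does not depend on $\theta$, we get $\partial D_i/\partial\theta_i=\sum_{j\ge0,\,j\ne i}w_{ij}$. This proves (2).

The map $D$ is smooth, being a finite sum of products of choice probabilities. Its Jacobian is symmetric and positive semidefinite on all of $\mathbb R^N$, so it is the gradient of a convex function. $\square$

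## EC.2. Proof of Lemma 1

Let $\mathcal S_k$ be the set facing the $k$-th customer, and let $W_k=\sum_{i\in\mathcal S_k}v_i\in[1,\Gamma]$. Let $\tau_k$ be the time of the $k$-th valid ring, with $\tau_0=0$. Given the labels, the gaps $\tau_k-\tau_{k-1}$ are independent exponentials with rates $W_k$. The conditional mean of $\int_{\tau_{m-1}}^{\tau_m}\tau\,d\tau$ is therefore $W_m^{-1}\sum_{k\le m}W_k^{-1}$. Substituting in (1),
$$w_{ij}=\sum_{m\ge1}f_m\,\mathbb E\Big[\mathbf 1\{i,j\in\mathcal S_m\}\sum_{k\le m}\frac{v_i}{W_m}\frac{v_j}{W_k}\Big].\tag{3}$$

**(a)** If $u_j=0$, then $A_j^m=0$. Otherwise, $X_j<u_j$ exactly when at least $m$ valid rings precede the $u_j$-th ring of clock $j$. Adding rings to clock $k$, or raising $u_k$, cannot decrease that number.

**(b)** Every choice probability $p$ satisfies $|\partial_h\log p|\le2$. The quantity $A_j^m$ is a sum of products of $m\le\bar M$ choice probabilities. By (3), $w_{ij}$ is a nonnegative combination of products of at most $\bar M+1\le2\bar M$ of them.

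**(c)** Let $A_j'=\mathbb P(M_1\ge1,\,j\in\mathcal S_{M_1})$. The last customer buys nothing with probability at least $1/\Gamma$, so
$$A_j'/\Gamma\le\mathbb P(M_1\ge1,\,X_j<u_j)\le A_j.$$
If $u_j\ge1$, then $A_j'\ge f_1$, and Assumption 1 gives $A_j\le f_0+A_j'\le(\bar M+1)A_j'$. If $u_j=0$, both $A_j$ and $A_j'$ vanish.

By (3), $A_j'\lesssim w_{0j}$ and $w_{ij}\lesssim A_j'$. The claims now follow from
$$\sum_jw_{0j}z_j^2\le z^\top Hz\le2\sum_jz_j^2\sum_{i\ne j}w_{ij}.$$

**(d)** Obtain the clocks for $\theta'$ by adding independent rings to each clock $j$, at rate $v_j'-v_j\le v_{\max}(\theta_j'-\theta_j)$. Suppose that no product with a leftover receives an added ring before $\tau_{M_1}$. Then all valid counts at time $\tau_{M_1}$ are unchanged, and so are the sales. Given $M_1$ and the original labels, the mean of $\tau_{M_1}$ is at most $\bar M$. A union bound over $j$ proves the claim.

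**(e)** Condition on $M_1=m$, and consider the Doob martingale of $h^\top X$ as the choices are revealed. Let $b$ be the inventory facing customer $k$. Let $U(b')$ be the expected $h$-weighted sales to $m-k$ customers from inventory $b'$.

If customer $k$ chooses $i$, the martingale increment is the centered version of $h_i+U(b-e_i)-U(b)$. This quantity is zero for $i=0$. For $i\ge1$, the exchange property shows that it is the mean of a variable equal either to $h_i$ or to the $h$-value of the replacing ring. It therefore lies in $[-1,1]$, and $\mathrm{Var}(h^\top X\mid M_1)\le M_1$.

Finally, $m\mapsto h^\top D^m$ is 1-Lipschitz, so $\mathrm{Var}(h^\top D^{M_1})\le\sigma^2$. The law of total variance completes the proof. $\square$

## EC.3. Proof of Lemma 2

For $a\in\mathbb R$ and $0\le i\le N$, let $h_i^a=\mathrm{sign}(z_i-a)$. With sums over pairs $i<j$ in $\mathcal S(\tau)$, define
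$$\mathcal E=\sum v_iv_j|z_i-z_j|,\qquad\mathcal E_a=\sum v_iv_j(h_i^a-h_j^a)(z_i-z_j).$$
Every term of $\mathcal E_a$ is nonnegative. Write $\mathcal I[\cdot]=\int_0^\infty\tau\,\mathbb E[f_{Z(\tau)+1}\,\cdot\,]\,d\tau$. By (1), the quantity to be bounded is $\mathcal I[\mathcal E]$. Applying (2) to the vector $(h_i^a-h_0^a)_{i\in[N]}$ gives
$$\mathcal I[\mathcal E_a]\le2\|Hz\|_1\qquad\text{for every fixed }a.\tag{4}$$

Let $W$ be the total attraction of $\mathcal S(\tau)$. Let $W_a^+$ and $W_a^-$ be the total attractions of its members with $z_i\ge a$ and $z_i\le a$, respectively. Put $\mathcal D_a=\sum_{i\in\mathcal S(\tau)}v_i|z_i-a|$.

The triangle inequality gives $\mathcal E\le W\mathcal D_a$. Keeping in $\mathcal E_a$ only the pairs whose values lie weakly on opposite sides of $a$ gives $\mathcal E_a\ge\min\{W_a^+,W_a^-\}\mathcal D_a$. Hence
$$\min\{W_a^+,W_a^-\}\,\mathcal E\le W\mathcal E_a.\tag{5}$$

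We next choose a few thresholds $a$ that together serve all $\tau$. Each of $W$ and $W_a^\pm$ is a sum of independent variables in $[0,v_{\max}]$. For such a sum $S$, the Chernoff bounds state that
$$\mathbb P(S\le\mu/2)\le e^{-\mu/(8v_{\max})}\ \text{ if }\mathbb ES\ge\mu,\qquad\mathbb P(S\ge2\mu)\le e^{-\mu/(3v_{\max})}\ \text{ if }\mathbb ES\le\mu.$$

Let $\kappa=16v_{\max}\Lambda$. The function $\bar W(\tau)=\mathbb EW$ is continuous and nonincreasing, and it tends to $1$. For each integer $k\ge0$ with $2^k\kappa\le\bar W(0)$, let $s_k$ be the last time at which $\bar W=2^k\kappa$. There are at most $\log_2\Gamma\le2\Lambda$ such $k$. Let $a_k$ be a median of $z_0,\dots,z_N$ under the weights $v_i\mathbb P(i\in\mathcal S(s_k))$.

Fix $\tau$. There are two cases.

- Suppose $2^k\kappa\le\bar W(\tau)<2^{k+1}\kappa$ for some $k\ge0$. Then $\tau\le s_k$, so $\mathbb EW_{a_k}^\pm\ge2^{k-1}\kappa$. Except with probability $3e^{-\Lambda}$, we have $W_{a_k}^\pm\ge2^{k-2}\kappa$ and $W\le2^{k+2}\kappa$. Then (5) gives $\mathcal E\le16\,\mathcal E_{a_k}$.
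- Suppose $\bar W(\tau)<\kappa$. The outside option ensures that $W_0^\pm\ge1$. Except with probability $e^{-\Lambda}$, we have $W\le2\kappa$. Then (5) gives $\mathcal E\le2\kappa\,\mathcal E_0$.

Thus $\mathcal E\le2\kappa\mathcal E_0+16\sum_k\mathcal E_{a_k}$ outside an event of probability at most $3/(\Gamma T)$. By (4), the right side contributes at most
$$2(2\kappa+32\Lambda)\|Hz\|_1\le128v_{\max}\Lambda\|Hz\|_1.$$

On the exceptional event, use $\mathcal E\le\Gamma^2\|z\|_\infty$ and $f_{Z(\tau)+1}\le\mathbf 1\{Y_0(\tau)<\bar M\}$. That event is independent of $Y_0$, and
$$\int_0^\infty\tau\,\mathbb P(Y_0(\tau)<\bar M)\,d\tau=\bar M(\bar M+1)/2\le\Gamma^2/4.$$
Its contribution is therefore at most $\Gamma^3\|z\|_\infty/T$. $\square$

## EC.4. Proofs for Section 4.3

Set $\eta=\sqrt{2\bar M\Lambda/n}$. Let $\hat\mu$ be the average of $n$ i.i.d. variables in $[0,\bar M]$ with mean $\mu$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
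$$|\hat\mu-\mu|\le\eta\sqrt\mu+\eta^2.\tag{6}$$

**Proof of Lemma 3.** Let $\hat\ell_j$ be the average leftover of product $j$, and define
$$\mathcal C=\Big\{\theta\in\Theta:|\hat\ell_j-\ell_j(u;\theta)|\le\eta\sqrt{\ell_j(u;\theta)}+\eta^2\text{ for all }j\Big\}.$$
Return the coordinatewise maximum over $\mathcal C$, or over $\Theta$ if $\mathcal C$ is empty. By (6), $\theta^*\in\mathcal C$ w.h.p.

On this event, take any $\theta\in\mathcal C$ and set
$$\delta=\theta-\theta^*,\qquad a_j=A_j(u;\theta)+A_j(u;\theta^*),\qquad J=\sum_j\delta_j^2a_j.$$
By Lemma 1(b), $A_j(u;\theta^*+\alpha\delta)$ changes by a factor of at most $e^2$ when $\alpha$ changes by $1/(\bar M\Gamma)$. Hence $a_j\lesssim\int_0^1A_j(u;\theta^*+\alpha\delta)\,d\alpha$. Lemma 1(c) now gives
$$J\lesssim\int_0^1\delta^\top H(u;\theta^*+\alpha\delta)\,\delta\,d\alpha=\delta^\top\big(D(u;\theta)-D(u;\theta^*)\big).$$

Both parameters lie in $\mathcal C$, so $|D_j(u;\theta)-D_j(u;\theta^*)|\le2\eta\sqrt{\bar Ma_j}+2\eta^2$. It follows that $J\lesssim\eta\sqrt J+\eta^2$, and so $J\lesssim\eta^2\lesssim\Lambda/n$. For each $j$, apply this to a maximizer of $\theta_j$ over $\mathcal C$. $\square$

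**Proof of Lemma 4.** Assume that all tests succeed, which holds w.h.p. Then $\hat\theta\ge\theta^*$ throughout.

We first record a comparison. Let $\theta^*\le\theta\in\Theta$, and let $B$ contain every $k$ with $\theta_k-\theta_k^*>1/\bar M$. Starting from $\theta^*$, raise the coordinates in $B$ using Lemma 1(d), and then raise the others using Lemma 1(b). This gives, for all $u$ and $j$,
$$A_j(u;\theta)\lesssim A_j(u;\theta^*)+\sum_{k\in B}A_k(u;\theta^*).\tag{7}$$

*Step 1: a stable round.* The set $B=\{k:\hat\theta_k-\theta_k^*>1/\bar M\}$ can only shrink, so it is unchanged in one of the $N+1$ rounds. Every test in that round returns $\bar\theta_k-\theta_k^*>1/\bar M$ for all $k\in B$. By Definition 1, every decision $u'$ tested in that round satisfies
$$A_k(u';\theta^*)\lesssim\Lambda/n\qquad\text{for all }k\in B.\tag{8}$$

*Step 2: this round tests an informative decision for every product.* Fix $u\in\mathcal A$ and $j$. Choose $m$ with $A_j(u;\theta^*)\le(\bar M+1)f_mA_j^m(u;\theta^*)$. Choose $g\in\mathcal G\cap[\theta_j^*,\theta_j^*+1/\bar M]$. Let $\vartheta\ge\theta^*$ and $u'$ be the parameter and the decision used for $(j,m,g)$ in the stable round.

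By Lemma 1(a), Lemma 1(b) and the choice of $u'$,
$$A_j^m(u;\theta^*)\le e^2A_j^m(u;\vartheta)\le e^2A_j^m(u';\vartheta).$$
Multiplying by $f_m$ and then using (7) and (8), we obtain
$$A_j(u;\theta^*)\lesssim A_j(u';\vartheta)\lesssim A_j(u';\theta^*)+\Lambda/n.$$

Let $\delta=\hat\theta-\theta^*$ for the final output $\hat\theta$. The test at $u'$ gives $\delta_j^2A_j(u';\theta^*)\lesssim\Lambda/n$. Since $\delta_j\le\Gamma$,
$$\delta_j^2A_j(u;\theta^*)\lesssim\Lambda/n\qquad\text{for all }u\in\mathcal A\text{ and }j\in[N].\tag{9}$$

*Step 3: linearization.* The total variation bound follows from (9), Lemma 1(d) and $A_j\le\sqrt{A_j}$.

By (9), $A_k(u;\theta^*)\lesssim\Lambda/n$ whenever $\delta_k>1/\bar M$. So (7) and (9) give $\delta_j^2A_j(u;\theta)\lesssim\Lambda/n$ for every $\theta$ on the segment from $\theta^*$ to $\hat\theta$. By Lemma 1(c), $\delta^\top H(u;\theta)\delta\lesssim\Lambda/n$ on this segment.

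Let $\|h\|_\infty\le1$. By Theorem 1, the second derivative of $h^\top D$ along $\delta$ is
$$\nabla^3\Psi_u[h,\delta,\delta]=\partial_h(\delta^\top H\delta).$$
By (2) and Lemma 1(b), its absolute value is at most $4\bar M\delta^\top H\delta\lesssim\Lambda/n$. Taylor's theorem gives $|h^\top\rho_u|\lesssim\Lambda/n$. Maximizing over $h$ completes the proof. $\square$

## EC.5. Proof of Lemma 5

Condition on the history through Step 1 of the phase, and assume the conclusions of Lemma 4. Step 2 then consists of at most $2n$ fixed decisions, whose sales are independent. The constants hidden in Lemma 4 do not depend on $c_0$, and $n\ge\Gamma^{c_0}\Lambda^2$. We take $c_0$ large enough for the finitely many comparisons below.

Since $\|X\|_2\le\bar M$, the total variation bound implies that the covariance matrices under $\theta^*$ and $\hat\theta$ differ by at most $1/N$ in operator norm. Thus
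$$\mathrm{Cov}_{u,\theta^*}(X)\preceq Q_u\qquad\text{for all }u\in\mathcal A.\tag{10}$$

Let $L_\lambda=\Gamma^{-2}I+n\sum_u\lambda_uG_u$, so that $L_\lambda\preceq L$. First-order optimality of $\lambda$ gives, for all $u\in\mathcal A$,
$$\mathrm{tr}(G_uL^{-1})\le\mathrm{tr}(G_uL_\lambda^{-1})\le\sum_{u'}\lambda_{u'}\mathrm{tr}(G_{u'}L_\lambda^{-1})\le d/n.\tag{11}$$

*Step 1: a fixed direction.* Fix $b\in\mathbb R^N$, and define
$$s_b^2=b^\top Vb,\qquad y=Vb,\qquad g_t=Q_{u_t}^{-1/2}H_{u_t}y,\qquad\xi_t=X_t-D(u_t;\theta^*).$$
The definition of $L$ and (11) give
$$\Gamma^{-2}\|y\|_2^2+\sum_t\|g_t\|_2^2=s_b^2,\qquad\|g_t\|_2^2\le s_b^2\,d/n.$$

The response in Step 3 of Algorithm 2 equals $H_{u_t}\theta^*+\rho_{u_t}+\xi_t$. Since $\theta^*=\Phi\Phi^\top\theta^*$,
$$b^\top(\tilde\theta-\theta^*)=-\Gamma^{-2}y^\top\theta^*+\sum_tg_t^\top Q_{u_t}^{-1/2}\rho_{u_t}+\sum_tg_t^\top Q_{u_t}^{-1/2}\xi_t.$$

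We bound the three terms in absolute value.

- The first is at most $s_b$, because $\|y\|_2\le\Gamma s_b$ and $\|\theta^*\|_2\le\Gamma$.
- The second is at most $s_b\sqrt{2nN}\max_u\|\rho_u\|_2\le s_b$, by Cauchy–Schwarz, $Q_u\succeq I/N$ and Lemma 4.
- The third is a sum of independent centered variables. By (10), its variance is at most $s_b^2$. Each summand is bounded by $2\bar Ms_b\sqrt{dN/n}\le s_b/\sqrt\Lambda$. Bernstein's inequality bounds the sum by $3s_b\sqrt\Lambda$, except with probability $2e^{-\Lambda}$.

A union bound shows that, w.h.p.,
$$|b^\top(\tilde\theta-\theta^*)|\le5\sqrt\Lambda\,s_b\qquad\text{for all }b=e_i-e_j,\ \ 0\le i<j\le N.\tag{12}$$

*Step 2: all decisions.* Assume (12), and fix $u\in\mathcal A$. Let $w_{ij}$ be the weights at $(u,\hat\theta)$. Let $z$ be an auxiliary centered Gaussian vector with covariance $V$, so that $s_b=\sqrt{\pi/2}\,\mathbb E|b^\top z|$.

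We have $\hat R(u)-R(u)=r^\top H_u(\tilde\theta-\theta^*)-r^\top\rho_u$. By (2), (12) and $|r_i-r_j|\le1$,
$$|\hat R(u)-R(u)|\le5\sqrt{\pi\Lambda/2}\;\mathbb E\sum_{i<j}w_{ij}|z_i-z_j|+\|\rho_u\|_1.$$

By Lemma 1(e), $h^\top Q_uh\le\nu+1\le2\nu$ whenever $\|h\|_\infty\le1$. Hence
$$\|H_uz\|_1=\max_{\|h\|_\infty\le1}h^\top H_uz\le\sqrt{2\nu\;z^\top H_uQ_u^{-1}H_uz}.$$
Jensen's inequality and (11) give $\mathbb E\|H_uz\|_1\le\sqrt{2\nu d/n}$. Also, $\mathbb E\|z\|_\infty\le\sqrt{\mathrm{tr}\,V}\le\Gamma^2$. Lemma 2 now yields
$$|\hat R(u)-R(u)|\le640\sqrt\pi\,v_{\max}\Lambda^{3/2}\sqrt{\nu d/n}+7\sqrt\Lambda\,\Gamma^5/T+\|\rho_u\|_1.$$
Because $n_1\le n\le T$, the last two terms total at most $8\sqrt{\Lambda/n}$. Since $640\sqrt\pi+8<1200$, the right side is at most $\Delta_n$. $\square$

## EC.6. Proof of Theorem 3

We use the change-of-measure argument of Auer et al. (2002). Allow at most one product to be stocked, with at most $\bar c$ units. Choose $\bar c$ so that $\mathbb E[M_1\mathbf 1\{M_1\le\bar c\}]\ge M/2$. Write $q_i=v_i/(1+v_i)$, and set
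$$\varepsilon=\min\Big\{\frac14,\ \frac{\sqrt{\nu N/T}}{20M}\Big\}.$$

In instance $0$, every $q_j$ equals $1/4$. Instance $i$ differs only in that $q_i=1/4+\varepsilon$. In instance $i$, a cycle that does not stock product $i$ has regret at least $M\varepsilon/2$.

The sales of a stocked product $i$ are a function of a $\mathrm{Binomial}(M_t,q_i)$ variable. Revealing $M_t$ as well, we see that the one-cycle Kullback–Leibler divergence from instance $0$ to instance $i$ is at most $16M\varepsilon^2$.

Now suppose that arrivals are negative binomial with shape $a$, so that $\sigma^2=M+M^2/a$. The binomial variable is then Poisson with a gamma-distributed rate, of shape $a$ and mean $Mq_i$. Revealing this rate bounds the divergence by
$$a(x-1-\log x)\le a(x-1)^2/x\le16a\varepsilon^2,\qquad x=(1+4\varepsilon)^{-1}.$$

In this case $\min\{a,M\}\le3M^2/\nu$. If instead $\sigma^2\le M$, then $M\le2M^2/\nu$. In both cases, the one-cycle divergence is at most $48\varepsilon^2M^2/\nu$. It is zero when product $i$ is not stocked.

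In instance $0$, some product $i$ is stocked in at most $T/N$ cycles in expectation. By the chain rule, the divergence between the full histories under instances $0$ and $i$ is at most $48/400<1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. In instance $i$, product $i$ is therefore stocked in at most $T/N+T/4\le3T/4$ cycles in expectation. The regret is at least $TM\varepsilon/8$, which proves the claim. $\square$

## EC.7. Proofs for Section 6.2

**Proof of Lemma 6.** Unless otherwise indicated, all quantities are evaluated at $\theta^*$, and $A_j=A_j(u;\theta^*)$. Let $u^{k,x}$ be $u$ with coordinate $k$ replaced by $x\in\{0,\dots,u_k\}$. Let $\mathcal S_{\mathrm{end}}$ be the set available at the end of a cycle. This set is observed.

*Step 1: a moment identity.* Given the first $M_1$ choices, the next valid ring has label $j$ with probability $p_j(\mathcal S_{\mathrm{end}};\theta^*)$. For $j\ne k$ and $x\ge1$, the exchange property therefore gives
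$$\ell_j(u^{k,x})-\ell_j(u^{k,x-1})=\mathbb E_{u^{k,x}}\big[\mathbf 1\{X_k=x\}\,p_j(\mathcal S_{\mathrm{end}};\theta^*)\big].$$

Define
$$y_j=\sum_{k\ne j}\big(\ell_j(u)-\ell_j(u^{k,0})\big),\qquad\omega(\mathcal S)=\sum_k\sum_{x=1}^{u_k}\mathbb P_{u^{k,x}}(X_k=x,\ \mathcal S_{\mathrm{end}}=\mathcal S).$$
The terms of $\omega$ with $k=j$ charge only sets that exclude $j$. Telescoping over $x$ thus gives
$$y_j=\sum_{\mathcal S}\omega(\mathcal S)\,p_j(\mathcal S;\theta^*).\tag{13}$$

*Step 2: the identity carries enough information.* Let $\omega_j=\sum_{\mathcal S\ni j}\omega(\mathcal S)$. We claim that $A_j\lesssim\omega_j$. This is trivial if $u_j=0$. Otherwise, pick a stocked product $k\ne j$, which exists because $u\in\mathcal U_2$.

If $X_k=x$ under $u$, then $u^{k,x}$ produces the same sales on the same clocks. Hence $\omega_j\ge\mathbb P_u(X_k\ge1,\,X_j<u_j)$.

Given $M_1=m\ge1$, the first customer buys $k$ with probability at least $1/\Gamma$. Product $j$ is then left over with probability $A_j^{m-1}(u-e_k)$. This is at least $A_j^m(u)$, since removing one unit removes at most one valid ring before the $u_j$-th ring of clock $j$. Therefore
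$$\omega_j\ge\Gamma^{-1}\,\mathbb P_u(M_1\ge1,\,X_j<u_j),$$
and Lemma 1(c) proves the claim.

*Step 3: the test.* Stock each $u^{k,x}$, including $u$ itself, for $n$ cycles. These decisions are feasible because $\mathcal U$ is downward closed. Let $\hat y_j$, $\hat\omega$, $\hat\omega_j$ and $\hat A_j$ be the empirical versions of the quantities above.

Each of $\hat y_j$, $\hat\omega_j$ and $\sum_{\mathcal S}\hat\omega(\mathcal S)p_j(\mathcal S;\theta^*)$ is a signed sum of at most $\Gamma$ sample averages of variables in $[0,\bar M]$. By Lemma 1(a), each of these variables has mean at most $\bar MA_j$. By (6), w.h.p. each of the three quantities is within $\Gamma(\eta\sqrt{\bar MA_j}+\eta^2)$ of its mean, and $|\hat A_j^{1/2}-A_j^{1/2}|\le2\eta$.

On this event, (13) shows that $\theta^*$ belongs to
$$\mathcal C=\Big\{\theta\in\Theta:\Big|\hat y_j-\sum_{\mathcal S}\hat\omega(\mathcal S)p_j(\mathcal S;\theta)\Big|\le\Gamma^2\big(\eta\hat A_j^{1/2}+3\eta^2\big)\text{ for all }j\Big\}.$$
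This set does not involve $f$. Return its coordinatewise maximum, as in Lemma 3.

Take $\theta\in\mathcal C$, and set $\delta=\theta-\theta^*$ and $J=\sum_j\delta_j^2A_j$. The Jacobian of $p(\mathcal S;\cdot)$ has the quadratic form
$$\sum_{0\le i<j\le N}p_ip_j(\delta_i-\delta_j)^2\ge\Gamma^{-2}\sum_{j\in\mathcal S}\delta_j^2.$$
Integrate this along the segment from $\theta^*$ to $\theta$, and sum with the weights $\hat\omega(\mathcal S)$. Since both endpoints lie in $\mathcal C$,
$$\sum_j\delta_j^2\hat\omega_j\lesssim\sum_j|\delta_j|\big(\eta\sqrt{A_j}+\eta^2\big)\lesssim\eta\sqrt J+\eta^2.$$
By Step 2 and concentration, $A_j\lesssim\hat\omega_j+\eta\sqrt{A_j}+\eta^2$. Hence $J\lesssim\eta\sqrt J+\eta^2$, and so $J\lesssim\Lambda/n$. $\square$

**Proof of Theorem 4.** Let $n=\lceil\sqrt{T\Lambda}\rceil$. If $\mathcal U_2$ is nonempty, run Calibrate$(\mathcal U_2,n)$ once, using the tests of Lemma 6. This costs regret $\lesssim n$. By Lemma 4, w.h.p. every $u\in\mathcal U_2$ satisfies
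$$\Big|R(u)-\sum_{m=1}^{\bar M}f_m\big[r^\top D^m(u;\hat\theta)+r^\top H^m(u;\hat\theta)(\theta^*-\hat\theta)\big]\Big|\le\epsilon,$$
where $\epsilon=\Gamma^{c'}\Lambda/n$ for an absolute constant $c'$.

The approximation is linear in the unknown vector $\big(f_m,\ f_m(\theta^*-\hat\theta)\big)_{m\le\bar M}$, with known coefficients. There are at most $N\bar M+1$ decisions outside $\mathcal U_2$, and we give each its own indicator feature. We obtain known features $\phi(u)\in\mathbb R^{d'}$, with $d'\le2\Gamma$, and an unknown vector $\beta$ such that $|R(u)-\phi(u)^\top\beta|\le\epsilon$ on $\mathcal U$.

We finish with the phased elimination argument of Lattimore et al. (2020). Use phase parameters $k=d'^2,2d'^2,4d'^2,\dots$. By the Kiefer–Wolfowitz theorem, the active decisions admit a distribution $\lambda$ with at most $d'^2$ support points such that
$$\phi(u)^\top\Big(\sum_{u'}\lambda_{u'}\phi(u')\phi(u')^\top\Big)^{-1}\phi(u)\le d'$$
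for all active $u$. The inverse is taken on the span of the active features.

Stock each $u$ for $\lceil k\lambda_u\rceil$ cycles, at most $2k$ in total. The least-squares prediction of $R(u)$ has the form $\sum_ta_t\,r^\top X_t$, where
$$\sum_ta_t\phi(u_t)=\phi(u),\qquad\sum_ta_t^2\le d'/k,\qquad\sum_t|a_t|\le\sqrt{2d'}.$$
By Hoeffding's inequality, with probability at least $1-1/T$, all prediction errors in the phase are at most
$$\epsilon_k=(1+\sqrt{2d'})\,\epsilon+\bar M\sqrt{d'\log(2|\mathcal U|T)/k}.$$

Remove the decisions whose predictions are more than $2\epsilon_k$ below the best. Then $u^*$ survives, and every survivor is within $4\epsilon_k$ of optimal. Since $\log|\mathcal U|\le N\log(\bar M+1)\lesssim1$, summing over the phases and adding the failure events gives
$$\mathrm{Reg}(T)\lesssim n+T\Lambda/n+\sqrt{T\Lambda}+\Lambda\lesssim\sqrt{T\Lambda}.\qquad\square$$
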